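\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\BO}{\mathrm{BO}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Computable and Uncomputable Approximation Ratios for Offerer Mechanisms in Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Myerson--Satterthwaite theorem, bilateral trade with private values must in general give up part of the first-best gains from trade. Simple mechanisms such as the Random Offerer (RO) are therefore judged by their worst-case approximation ratio $\rho$. Cai, Gupta, Li and Mehta used AI-guided search over distributions to show that $\rho\ge 2.0749$ for RO, and suggested such search as a tool for other worst-case problems. A search produces only lower bounds. We ask when it can determine the ratio.

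We study mechanisms that pick the offerer from a finite table, indexed by the relative order of $k$ samples from each prior. Priors are independent and finitely supported, and mechanisms are evaluated at their worst equilibrium. If the table alone picks the offerer, as in RO, then priors on $\widetilde O((k+1)^6/\eps^3)$ points attain $1/\rho$ to within $\eps$. Search thus has a stopping rule, and $1/\rho$ is computable. Yet for some fixed $k$ it is undecidable whether $\rho\le3$. Now let the seller choose between the fair coin of RO and the table, keeping the coin when the table gives neither trader a better chance to offer. For some fixed $k$, no algorithm can then distinguish a mechanism that coincides with RO on every instance from one with $\rho=\infty$. Moreover, a real number at least as large as the ratio of RO is the ratio of such a mechanism if and only if it is the limit of a computable increasing sequence of rationals. In particular, the ratio can be an uncomputable number.
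\end{abstract}

\section{Introduction}

In bilateral trade, a seller with private cost $s\sim F_s$ meets a buyer with an independent private value $b\sim F_b$. A sale creates gains from trade (GFT) of $b-s$. Myerson and Satterthwaite~\cite{MS} showed that Bayesian incentive compatibility (BIC), individual rationality (IR) and budget balance (BB) generally rule out the first-best (FB) outcome. The standard measure of a mechanism $M$ is therefore
\[
\rho(M)=\sup_{F_s,F_b}\frac{\FB}{\GFT_M}.
\]

The most studied example is the Random Offerer (RO), in which a fair coin decides who makes a take-it-or-leave-it offer. Cai, Gupta, Li and Mehta~\cite{CGLM} ran an AI-guided search for bad instances of RO. It returned a sinusoidally modulated seller distribution which, against an equal-revenue buyer, has ratio $2.0749$. Later constructions raised the bound to $2.17$~\cite{Jo} and then to $2.28$~\cite{SC}. Nothing in the search indicated how much room was left. Since \cite{CGLM} propose the method for mechanism design more broadly, it matters whether such an indication is possible at all. \emph{Can a search over distributions know that it is close to the worst case? If it cannot, can any other algorithm?}

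In this work we answer both questions for two families of mechanisms that contain RO. A \emph{selection mechanism} draws $k$ samples from each prior, looks only at their relative order, and consults a finite table to pick the offerer. An \emph{opt-out mechanism} first lets the seller choose between such a table and the fair coin. We take priors to be finitely supported and use the worst equilibrium. We also assume that the seller keeps the coin when the table gives neither trader a better chance to offer. Write $\rho_{\RO}$ for the ratio of RO.

\begin{itemize}
\item \textbf{For selection mechanisms, search has a stopping rule} (Theorem~\ref{thm:stop}). Instances on $N$ real support points attain $1/\rho$ up to an error of $O((k^2+1)(\log N/N)^{1/3})$. Hence $1/\rho$ can be computed to any precision, and so can $\rho_{\RO}$.
\item \textbf{Exact guarantees are still undecidable} (Theorem~\ref{thm:exact}). For every rational $\tau>\rho_{\RO}$ there is a $k$ for which no algorithm decides whether a selection mechanism has $\rho\le\tau$.
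\item \textbf{One binary choice makes the ratio uncomputable} (Theorem~\ref{thm:main}). For some fixed $k$, no algorithm distinguishes opt-out mechanisms that always coincide with RO from those with $\rho=\infty$. Their finite ratios in $[\rho_{\RO},\infty)$ are exactly the numbers in that range that are limits of computable increasing sequences of rationals.
\end{itemize}

A computable increasing sequence of lower bounds is just what a search provides. The last result says that, above $\rho_{\RO}$, nothing more can be said about these ratios in general. The instances behind the negative results have the two features of the instance in~\cite{CGLM}: an equal-revenue tail and a sinusoidal modulation. Here the frequencies of the modulation encode a solution of a Diophantine equation.

The mechanisms in the negative results are built for the purpose, and their $k$ is very large. The positive result does not narrow the known numerical interval for $\rho_{\RO}$.

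\section{Related Work}

\paragraph{Performance of the Random Offerer.}
Brustle et al.~\cite{BCWZ} introduced RO and compared it with the second best, which is now known to be at least half of the first best~\cite{LQRW}. Against the first best, progress has come from two directions.
\begin{itemize}
\item Deng et al.~\cite{DMSW} proved the upper bound $8.23$. It was lowered to $3.15$ by Fei~\cite{Fei}, to $\pi$ by Jo~\cite{Jo}, and to $e$ by Bei, Wu and Zhou~\cite{BWZ}.
\item Ratios above $2$ were found in~\cite{CGMZ,BDK} and improved in~\cite{CGLM,Jo}. The best lower bound is $2.2886$, due to Shang and Chen~\cite{SC}.
\end{itemize}
These works do not bound the support size needed to approach the worst case. Lemma~\ref{lem:profit} below uses the idea, from~\cite{DMSW,Fei}, of bounding an offerer's profit by rescaling quantiles.

\paragraph{Mechanisms that use samples.}
Sample access is a standard model of limited information in bilateral trade~\cite{DFLLR,CW,DMSWW}. In particular, Cai and Wu~\cite{CW} study prices given by order statistics of samples and compute welfare guarantees numerically.

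\paragraph{Undecidability in extremal problems.}
The closest precedent for our negative results is the theorem of Hatami and Norine~\cite{HN} that linear inequalities between graph densities are undecidable. Analogues are known for weighted graphs~\cite{BRW} and tournaments~\cite{CLMW}, where the proofs use power sums of eigenvalues, and for subword counts~\cite{Seki}. Like these works, we reduce from Hilbert's tenth problem. Our encoding uses the sine expansion of the Cram\'er--von Mises statistic~\cite{DK}. The extremal value of a graph-density expression can always be approximated. For opt-out mechanisms, the seller's best response rules out approximation too.

\section{Problem Formulation}

\subsection{Bilateral Trade Setting}
An \emph{instance} is a pair of independent distributions $F_s,F_b$ on a finite set $\Omega\subset\mathbb R$, with $\Pr[b>s]>0$. Its \emph{size} is $|\Omega|$. Everything below is invariant under translation, so values may be taken to be nonnegative. The traders know both distributions. We write
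\[
F(c)=\Pr[s\le c],\qquad G(c)=\Pr[b\ge c],\qquad W(c)=\E[(c-s)^+].
\]

\subsection{Benchmark and Mechanisms}
The first-best GFT is $\FB=\E[(b-s)^+]=\E[W(b)]=\int F(c)G(c)\,dc$.

\subsubsection{The Random Offerer}
An offer is a price in $\Omega$ at which the offerer makes no loss. The responder accepts whenever this gives nonnegative utility. Let $p(c)$ be the highest maximizer of $(z-c)G(z)$, and let $q(v)$ be the lowest maximizer of $(v-z)F(z)$. If no positive profit is available, put $p(c)=\infty$ or $q(v)=-\infty$. By the usual exchange argument, $p$ and $q$ are nondecreasing. The gains from seller-offering and buyer-offering are
\[
\SO=\E[(b-s)\one\{b\ge p(s)\}],\qquad \BO=\E[(b-s)\one\{s\le q(b)\}],
\]
and RO obtains $(\SO+\BO)/2$. This tie-breaking is the worst for GFT, and it is the one used in~\cite{CGLM}. The expected optimal profits of the two offerers are denoted $\Pi_S\le\SO$ and $\Pi_B\le\BO$.

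\subsubsection{Selection and Opt-Out Mechanisms}
Draw $k$ fresh samples from each distribution, hidden from the traders. Their \emph{pattern} records, for each $j\le k$, how many seller samples strictly exceed the $j$-th highest buyer sample. A \emph{selection mechanism of order $k$} assigns to each pattern two rational probabilities with sum at most one. They are the probabilities that the seller and the buyer, respectively, get to offer. With the remaining probability there is no trade. Let $P_S$ and $P_B$ be their expectations over the samples. RO is a selection mechanism of order $0$.

An \emph{opt-out mechanism} is given by the same kind of table. The seller, knowing her cost, first chooses privately between the fair coin and the table. If $P_S\le\frac12$ and $P_B\le\frac12$, the table is never better for her, whatever the buyer does. As part of the definition of equilibrium, she keeps the coin in that case.

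\subsection{Approximation Ratio and Objective}
On each instance these mechanisms are finite Bayesian games. Mixed Bayes--Nash equilibria exist, and each yields a BIC, ex-post IR and strongly BB direct mechanism. Let $\rho(M)$ be the supremum of $\FB/\GFT$ over instances and equilibria. Let $\rho_N(M)$ be the same supremum over instances of size at most $N$. The worst equilibrium of a selection mechanism has $\GFT=P_S\,\SO+P_B\,\BO$. About RO we use only
\begin{equation}\label{eq:known}
2.07<\rho_{\RO}\le e,
\end{equation}
which follows from the finite instance of~\cite{CGLM} and the inequality $\FB\le\frac e2(\Pi_S+\Pi_B)$ of~\cite{BWZ}.

We abbreviate ``computably enumerable'' to c.e. A real number is \emph{left-c.e.} if the set of rationals below it is c.e. Equivalently, it is the limit of a computable increasing sequence of rationals. For fixed $N$, the equilibrium conditions and gains are described by polynomials in the support points, probabilities and mixed strategies. Tarski's decision procedure for the real field~\cite{Tarski} therefore gives:
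\begin{equation}\label{eq:tarski}
\text{given $M$, $N$ and a rational $\tau$, one can decide whether $\rho_N(M)>\tau$.}
\end{equation}
Since $\rho=\sup_N\rho_N$, every finite ratio is left-c.e. Our objective is to find out when more is true.

\section{Methodology: Shrinking and Modulating Instances}

\subsection{Curves and Rank Statistics}
For $x,y\in(0,1]$ define the quantile functions $s(x)=\min\{c:F(c)\ge x\}$ and $b(y)=\max\{c:G(c)\ge y\}$. The \emph{curve} of an instance is
\[
h(y)=\Pr[s>b(y)].
\]
More generally, a curve is any nondecreasing function $h:(0,1]\to[0,1]$. We write $\iota$ for the curve $\iota(y)=y$.

The \emph{trade region} $\{(x,y):s(x)\le b(y)\}$ equals $\{x\le1-h(y)\}$. So $\|h-h'\|_1$ is the area of the symmetric difference of two trade regions. This distance is preserved by the \emph{reflection} $(s,b)\mapsto(-b,-s)$, which exchanges the roles of the traders.

Generate the samples from independent uniform variables $x_i,y_j$. Seller sample $i$ exceeds buyer sample $j$ exactly when $x_i>1-h(y_j)$. This rule defines a random pattern for every curve. A \emph{rank statistic of order $k$} is a function $T(h)=\E[t(\text{pattern})]$, where $t$ is a table of rationals. Thus $P_S$ and $P_B$ are rank statistics. The following facts are standard for U-statistics~\cite{Hoeffding}.

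\begin{lemma}\label{lem:rank}
\begin{enumerate}
\item[(a)] Rank statistics are closed under products and rational linear combinations. They include the integral over $0<y_1<\dots<y_l<1$ of any monomial in the $y_j$ and $h(y_j)$. The resulting tables are computable. Their order does not depend on the rational coefficients, and it can be increased at will.
\item[(b)] If the table has entries in $[0,1]$, then $|T(h)-T(h')|\le k^2\|h-h'\|_1$.
\item[(c)] If the entries have absolute value at most $B$ and $k'\ge k$, then $T$ has a computable table of order $k'$ in which every entry is within $2Bk^2/k'$ of some value $T(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider an event defined by comparisons of the forms $y_j<y_{j'}$ and $x_i>1-h(y_j)$. Given the sorted samples, their labels are uniformly random, and the pattern determines all comparisons between sorted samples. The conditional probability of the event is therefore a computable rational that depends only on the pattern. So the probability of the event is a rank statistic. Products come from disjoint groups of samples, and unused samples may be added. Each factor $y_j$ or $h(y_j)$ is the probability of one comparison with a fresh sample.

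(b) Each of the $k^2$ comparisons changes with probability $\|h-h'\|_1$.

(c) Given $k'$ samples from each side, average the old table over all choices of $k$ from each side. Choosing with replacement would instead give the value of $T$ at the empirical curve. A repetition has probability at most $k^2/k'$.
\end{proof}

\subsection{Equal-Revenue Tails}
A rare equal-revenue tail is almost invisible to the samples, but it makes seller-offering nearly useless.

\begin{lemma}\label{lem:tail}
For every curve $h$ and integer $n\ge2$ there is an instance of size $2n+1$ with $\SO\le\frac2n\FB$ whose curve $h_n$ satisfies $\|h-h_n\|_1\le1/n$. Moreover, $\rho(M)\ge1/P_B(h)$ for every selection mechanism $M$, and for every opt-out mechanism $M$ with $P_S(h)>\frac12$.
\end{lemma}

\begin{proof}
Let $A=2n^3$ and $\Omega=\{1,\dots,n\}\cup\{A2^j:0\le j\le n\}$. The buyer has each of the values $1,\dots,n-1$ with probability $1/n$. His remaining mass is placed so that $G(A2^j)=2^{-j}/n$. The seller's cost lies in $\{1,\dots,n\}$, with $\Pr[s>n-j]=h(j/n)$ for $1\le j<n$. Then $h_n$ equals $0$ on $(0,1/n]$ and $h(j/n)$ on $(j/n,(j+1)/n]$. By monotonicity, $\|h-h_n\|_1\le1/n$.

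The price $A2^j$ earns the seller $(A-s2^{-j})/n\ge n^2$, which is strictly increasing in $j$. Lower prices earn less than $n$. So she offers $A2^n$, and $\SO\le A/n$. Also $\FB\ge(A(1+n/2)-n)/n\ge A/2$. A selection mechanism thus has
\begin{equation}\label{eq:tail}
\GFT\le\big(P_B(h_n)+2/n\big)\FB .
\end{equation}

Now take an opt-out mechanism with $P_S(h)>\frac12$. For large $n$ we have $P_S(h_n)>\frac12+\frac1n$. Suppose that in some equilibrium the seller keeps the coin with positive probability. Then the buyer never offers more than $n$, since every seller accepts $n$. Switching to the table costs the seller at most $n/2$ as a responder and gains her more than $n^2/n$ as an offerer, a contradiction. So she always chooses the table, and \eqref{eq:tail} holds again. In both cases, let $n\to\infty$.
\end{proof}

\subsection{Shrinking an Instance}
Two difficulties arise in making an instance small. Optimal offers can jump under arbitrarily small perturbations, and the gains may be spread over unboundedly many scales. We handle the first by keeping selected offers exactly while rounding all types away from trade. We handle the second by a random partition, as in the shifting technique~\cite{HM}.

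\begin{lemma}\label{lem:shrink}
Let $w_S,w_B\ge0$ with $w_S+w_B\le1$, and write $\eff=(w_S\SO+w_B\BO)/\FB$. For every instance $I$ and every $\eps\in(0,\frac1{10}]$ there is an instance $I'$ of size $O(\eps^{-3}\log(1/\eps))$ such that
\[
\eff(I')\le\eff(I)+12\eps\qquad\text{and}\qquad\|h-h'\|_1\le4\eps .
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
Put $\theta=\eff(I)+10\eps$. If $\theta>w_B$, use Lemma~\ref{lem:tail} with $n=\lceil1/\eps\rceil$. If $\theta>w_S$, use its reflection. From now on, $\theta\le\min(w_S,w_B)$.

\medskip\noindent\emph{Step 1: levels.}
Let $r=e^{-\eps}$ and $J=\lceil\eps^{-1}\ln(1/\eps)\rceil$, so that $r^J\le\eps$. On each side, \emph{level} $i\ge0$ is the quantile interval $(r^{i+1},r^i]$. Put $s_i=s(r^i)$ and $b_j=b(r^j)$. Throughout, $i$ is the level of $x$ and $j$ is the level of $y$, so
\[
s_{i+1}\le s(x)\le s_i,\qquad b_j\le b(y)\le b_{j+1}.
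\]
Let $g(x,y)=(b(y)-s(x))^+$ and $\underline g(x,y)=(b_j-s_i)^+\le g(x,y)$. Since $\underline g(rx,ry)\ge g(x,y)$,
\begin{equation}\label{eq:round}
\iint(g-\underline g)\le(1-r^2)\FB\le2\eps\FB .
\end{equation}

Call buyer level $j$ \emph{passive} if $j\ge J$ and $F(b_{j+1})\le e^\eps F(b_{j-J})$. Call seller level $i$ passive if $i\ge J$ and $G(s_{i+1})\le e^\eps G(s_{i-J})$. All other levels are \emph{active}. Define
\begin{align*}
A_S&=\{(x,y): i\text{ is passive, or }b(y)\ge p(s_{i+1})\},\\
A_B&=\{(x,y): j\text{ is passive, or }s(x)\le q(b_{j+1})\}.
\end{align*}

Let $\Gamma(v)=\E[(v-s)\one\{s\le q(v)\}]$. This function is nondecreasing and is at least the optimal profit of a buyer with value $v$. If $j$ is active, then $\int g\one_{A_B}\,dx\le\Gamma(b_{j+1})$. If $j$ is passive, the same integral is at most
\[
W(b_{j+1})\le W(b_{j-J})+F(b_{j+1})(b_{j+1}-b_{j-J})\le W(b_{j-J})+e^\eps\,\Gamma(b_{j+1}),
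\]
because a buyer with value $b_{j+1}$ could offer $b_{j-J}$. We now integrate over $y$. As $b_{j+1}\le b(ry)$, the term $\Gamma(b_{j+1})$ integrates to at most $\BO/r$. Level $j$ has $r^J$ times the length of level $j-J$, so the term $W(b_{j-J})$ contributes at most $r^J\FB$. Hence
\[
\iint_{A_B}g\le e^{2\eps}\BO+\eps\FB\le\BO+4\eps\FB .
\]
The same holds for $A_S$ and $\SO$ by reflection. With $\psi=\theta-w_S\one_{A_S}-w_B\one_{A_B}$ we obtain
\begin{equation}\label{eq:surplus}
\iint g\psi\ge6\eps\FB .
\end{equation}
Note that $|\psi|\le1$, and that $\psi\le0$ unless both levels are active.

\medskip\noindent\emph{Step 2: marks.}
Mark the points $s_i,s_{i+1}$ for each active seller level $i$, and the points $b_j,b_{j+1}$ for each active buyer level $j$. We claim that, for an absolute constant $C$ and all $c\ge s(x)$,
\begin{equation}\label{eq:marks}
\#\{\text{marks in }[s(x),c]\}\le\frac{CJ}{\eps}(1+\Lambda),\qquad\Lambda=\ln\frac{F(c)}x .
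\end{equation}
If $s_l\in(s(x),c]$, then $x<r^l\le F(c)$. So the interval contains at most $2+\Lambda/\eps$ seller marks.

The indices $l$ with $b_l\in[s(x),c]$ form an interval of integers, along which $\ln F(b_l)$ increases by at most $\Lambda$. If an active buyer level $l$ has both $l-J$ and $l+1$ in this interval, then $\ln F(b_{l+1})-\ln F(b_{l-J})>\eps$. These differences sum to at most $(J+1)\Lambda$, so there are at most $(J+1)\Lambda/\eps$ such levels. At most $J+2$ other buyer levels, at the ends of the interval, contribute a mark. This proves \eqref{eq:marks}. By reflection, the same bound holds for $[c,b(y)]$ with $\Lambda=\ln(G(c)/y)$.

Write $g=\int\one\{s(x)\le c\le b(y)\}\,dc$. The mean of $\ln(F(c)/x)$ over $x\le F(c)$ is $1$, and likewise for the buyer. Therefore
\begin{equation}\label{eq:avg}
\iint g\cdot\#\{\text{marks in }[s(x),b(y)]\}\le\frac{4CJ}\eps\int F(c)G(c)\,dc=\frac{4CJ}\eps\FB .
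\end{equation}

\medskip\noindent\emph{Step 3: blocks.}
Let $n=\lceil4CJ/\eps^2\rceil$. We cut $\Omega$ into consecutive blocks with at most $n$ marks each, in such a way that the number $\chi(x,y)$ of cuts between $s(x)$ and $b(y)$ satisfies
\begin{equation}\label{eq:cuts}
\iint g\chi\le\eps\FB .
\end{equation}
If $s(\eps)\le b(\eps)$, then $[\min\Omega,b(\eps)]$ and $[s(\eps),\max\Omega]$ cover $\Omega$. By \eqref{eq:marks} and its reflection there are at most $n$ marks in all, and we make no cut. Otherwise, cut just after every $n$-th mark, with a uniformly random offset. By \eqref{eq:avg}, some offset satisfies \eqref{eq:cuts}.

\medskip\noindent\emph{Step 4: one small instance per block.}
Fix a block with least point $t$ and greatest point $t'$. Let $Z$ consist of its marks together with $t$ and $t'$. Round every value $b\ge t$ down to $Z\cup p(Z)$, and every cost $s\le t'$ up to $Z\cup q(Z)$, ignoring infinite prices. Move the remaining values to $\min\Omega-1$ and the remaining costs to $\max\Omega+1$. The new distributions use at most $3n+8$ points. We denote their quantities by primes. Thus $b'(y)\le b(y)$ and $s'(x)\ge s(x)$.

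For $z\in Z$ we have $G'\le G$ everywhere, with equality at $p(z)$. So $p(z)$ remains optimal for cost $z$, and $p'(z)\ge p(z)$. This inequality also holds when $p(z)=\infty$. Suppose that $s(x)$ lies in the block and $i$ is active. Then $z=\max(s_{i+1},t)$ belongs to $Z$ and $z\le s'(x)$. Hence
\[
p'(s'(x))\ge p'(z)\ge p(z)\ge p(s_{i+1}).
\]
Also $s'(x)\le s_i$, because $\min(s_i,t')\in Z$. The reflected statements hold for the buyer. So when $s(x)$ and $b(y)$ both lie in the block:
\begin{itemize}
\item the rounded pair trades under seller-offering only if $(x,y)\in A_S$, and under buyer-offering only if $(x,y)\in A_B$;
\item $g'\le g$, and $g'\ge\underline g$ if both levels are active.
\end{itemize}

\medskip\noindent\emph{Step 5: some block is good.}
For each block, write $\Phi=\theta\FB'-w_S\SO'-w_B\BO'$ as an integral over $(x,y)$. The integrand is at least $-g$, and it vanishes unless $g>0$, $b(y)\ge t$ and $s(x)\le t'$. We sum the integrands over all blocks at a pair with $g>0$.

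If $\chi=0$, only the block containing both types contributes. Its contribution is at least $g'\psi$. By Step 4 this is at least $g\psi$ when $\psi\le0$, and at least $g\psi-(g-\underline g)$ when $\psi>0$. If $\chi\ge1$, at most $\chi+1$ blocks contribute, for a total of at least $-(\chi+1)g\ge g\psi-3\chi g$. By \eqref{eq:round}, \eqref{eq:surplus} and \eqref{eq:cuts},
\[
\sum_{\text{blocks}}\Phi\ge(6-2-3)\,\eps\FB>0 .
\]
So some block has $\Phi>0$. Its distributions have $\FB'>0$ and form an instance $I'$ with $\eff(I')<\theta$.

\medskip\noindent\emph{Step 6: the curve.}
The new trade region $R'$ is contained in the old one, $R$. If $s(\eps)>b(\eps)$, then $R$ has area at most $2\eps$ and we are done. Otherwise there is a single block. Levels below $J$ are active, so $(x,y)\in R$ and $rx,ry>\eps$ imply $(rx,ry)\in R'$. Hence $|R'|\ge r^2|R|-2\eps\ge|R|-4\eps$.
\end{proof}

\subsection{A Profit Bound near a Linear Curve}
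The next lemma will show that the lower bound of Lemma~\ref{lem:tail} is almost exact for our mechanisms near a line of small slope. Fix
\[
\eta=10^{-4},\qquad\sigma(\Delta)=2\exp\Big(-\frac{\eta}{2\Delta^{2/3}}\Big).
\]
As $\Delta\to0$, $\sigma(\Delta)$ vanishes faster than every power of $\Delta$.

\begin{lemma}\label{lem:profit}
Suppose that the curve of an instance satisfies $\|h-\kappa\iota\|_2\le\Delta$, where $0\le\kappa\le\eta$ and $0<2\Delta^{2/3}\le\eta$. Then
\[
\Pi_B+1.01\,\Pi_S\ge(1-\sigma(\Delta))\,\FB .
\]
\end{lemma}

\begin{proof}
Put $\eps=2\Delta^{2/3}$ and $y_0=1-\eta$. For $y\le y_0$, bound $h(y)$ by its average over $[y,y+\eps/2]$ and apply Cauchy--Schwarz. This gives
\begin{equation}\label{eq:sup}
h(y)\le\eta y+\eps\le\tfrac12 .
\end{equation}
Let $m=b(y_0)$, $\beta(y)=b(y)-m$ and $R=\sup_{y\le y_0}y\beta(y)$. Sellers with $s\le m$ have mass at least $\frac12$, and they can offer $m$ or any $b(y)\ge m$. Hence $W(m)\le\Pi_S/y_0$ and $R\le2\Pi_S$. For $y\le y_0$ we also have $\beta(y)/2\le W(b(y))-W(m)\le(1-h(y))\beta(y)$. Therefore
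\[
\int_0^{y_0}\beta\le2\FB,\qquad\FB\le W(m)+\int_0^{y_0}(1-h)\beta .
\]

Let $L=e^{\eta/\eps}\ge e$ and $\phi(z)=\eta z^2+z/L$, so that $\phi(z)\le z$ on $[0,1]$. Let the buyer of quantile $y\le y_0$ offer $b(z(y))$, where $z(y)=\min(\phi^{-1}(y),y_0)\ge y$. He earns $(\beta(y)-\beta(z(y)))(1-h(z(y)))$. Comparing this with the bound on $\FB$ gives
\begin{equation}\label{eq:gap}
\FB-\Pi_B\le W(m)+\int_0^{y_0}\beta(z(y))\,dy+R\int_0^{y_0}\frac{h(z(y))-h(y)}y\,dy .
\end{equation}
Since $\beta(y_0)=0$, the first integral equals $\int_0^{y_0}\beta(z)(2\eta z+1/L)\,dz\le2\eta R+2\FB/L$.

In the second integral, a jump of the step function $h$ at $w<y_0$ is counted for $\phi(w)<y\le w$. Its weight is thus $\ell(w)=-\ln(\eta w+1/L)$, which is positive and decreasing in $w$. By \eqref{eq:sup}, the jumps in $(0,w)$ sum to at most $\eps+\eta w$. Integrating over the level sets of $\ell$ bounds the second integral by
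\[
\eps\,\ell(0)+\eta\int_0^1\ell\le\eta+\eta\big(1+\ln(1/\eta)\big).
\]
Substituting in \eqref{eq:gap}, we get
\[
(1-2/L)\FB\le\Pi_B+\Big(\frac1{1-\eta}+2\eta\big(4+\ln(1/\eta)\big)\Big)\Pi_S .
\]
The coefficient of $\Pi_S$ is less than $1.01$, and $2/L=\sigma(\Delta)$.
\end{proof}

\subsection{Sinusoidal Modulation}
Our last tool is a rank statistic that is positive only near lines whose slopes appear on a given c.e.\ list.

\begin{lemma}\label{lem:encode}
There are absolute constants $k_0$ and $d$ with the following property. From a program that enumerates a set $E$ of integer pairs $(a,m)$ with $1\le a\le m$, one can compute a rank statistic $T$ of order $k_0$ such that:
\begin{enumerate}
\item[(i)] If $T(h)>0$, then $\|h-\frac am\iota\|_2<\frac1m$ for some $(a,m)\in E$.
\item[(ii)] For each $(a,m)\in E$ there is a finite sum of sines $v$ such that $h_t=\frac am\iota+tv$ is a curve for small $t>0$, and $T(h_t)/t^{2d+2}$ has a positive limit as $t\to0$.
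\end{enumerate}
\end{lemma}

\begin{proof}
We use the Davis--Putnam--Robinson--Matiyasevich theorem in its universal form~\cite{Mat}. There is an integer polynomial $f(u,x_1,\dots,x_\nu)$ such that $(x_1,x_2)\in\mathbb Z^2$ is enumerated by program $u$ if and only if $f(u,x)=0$ for some integers $x_3,\dots,x_\nu$. Let $u$ be the given program, put $d=3\nu+2$, and set
\[
U_h(x)=f(u,x)^2+\|x_2h-x_1\iota\|_2^2 .
\]
This is a nonnegative polynomial in $x$ whose coefficients are rank statistics.

\medskip\noindent\emph{Construction.}
Let $\kappa(h)=12\int_0^1(y-\frac12)h(y)\,dy$ and $\tilde h=h-\kappa(h)\iota$. The integral operator $\mathcal K$ with kernel $\min(y,z)-yz$ has the orthonormal eigenbasis $e_n(y)=\sqrt2\sin(\pi ny)$, $n\ge1$, with eigenvalues $\lambda_n=1/(\pi n)^2$. Put $w_n=\langle\tilde h,e_n\rangle^2$. For each $j\ge0$,
\[
\mu_j(h)=\langle\tilde h,\mathcal K^j\tilde h\rangle=\sum_{n\ge1}w_n\lambda_n^j
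\]
is a rank statistic. To see this, split the defining integral according to the order of its variables and apply Lemma~\ref{lem:rank}(a).

Define $\xi(z_0;z_1,\dots,z_d)\in\mathbb R^\nu$ by $\xi_i=z_0/z_{3i}-z_0/z_{3i+1}-z_0/z_{3i+2}$, and let
\begin{align*}
B_h(z)&=10z_0-\tfrac12-\prod_{\varpi\in S_d}U_h\big(\xi(z_0;z_{\varpi(1)},\dots,z_{\varpi(d)})\big),\\
Q_h(z)&=B_h(z)\,(z_1\cdots z_d)^{R}\prod_{1\le i<j\le d}(z_i-z_j)^2 .
\end{align*}
Here $R$ is a fixed integer large enough to clear all denominators. Then $Q_h$ is a polynomial that is symmetric in $z_1,\dots,z_d$, and its coefficients are rank statistics. Define
\[
T(h)=\sum_{n_0,\dots,n_d\ge1}w_{n_0}\cdots w_{n_d}\,Q_h(\lambda_{n_0},\dots,\lambda_{n_d}).
\]
The series converges absolutely. Its sum is obtained from $Q_h$ by replacing each monomial $z_0^{j_0}\cdots z_d^{j_d}$ with $\mu_{j_0}\cdots\mu_{j_d}$. So $T$ is a rank statistic with a computable rational table, and its order does not depend on $u$.

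\medskip\noindent\emph{Proof of (i).}
If $T(h)>0$, then $B_h(\lambda_{n_0},\dots,\lambda_{n_d})>0$ for some indices. The number $10\lambda_n-\frac12$ lies in $(0,1)$ for $n=1$ and is negative for $n\ge2$. So $n_0=1$, and some factor $U_h(x)$ of the product is less than $1$. Since $\lambda_1/\lambda_n=n^2$, the vector $x$ is integral. Hence $f(u,x)=0$, so $(x_1,x_2)\in E$, and $\|x_2h-x_1\iota\|_2<1$.

\medskip\noindent\emph{Proof of (ii).}
Take an integer zero $x$ of $f(u,\cdot)$ with $(x_1,x_2)=(a,m)$. Every integer $c$ equals $(l+1)^2-l^2-j^2$, where $j$ is any large integer of parity opposite to $c$ and $l=(c+j^2-1)/2$. We can therefore choose distinct frequencies $n_1=1,n_2=2,n_3,\dots,n_d$ with
\[
x_i=n_{3i}^2-n_{3i+1}^2-n_{3i+2}^2\qquad(1\le i\le\nu),
\]
and with one of $n_3,n_4$ even. Let $v=\sum_ia_ie_{n_i}$, where $a_i=1$ for $i\ge3$,
\[
a_2=-2\sum_{i\ge3,\ n_i\text{ even}}1/n_i\ \ne0,
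\]
and $a_1>0$ is chosen below. The inner product $\langle e_n,\iota-\frac12\rangle$ is $0$ for odd $n$ and $-\sqrt2/(\pi n)$ for even $n$. So $\kappa(h_t)=a/m$ and $\tilde h_t=tv$. For small $t$, the function $h_t$ increases from $0$ to $a/m\le1$, and is therefore a curve.

Only $d$ frequencies have nonzero weight, and $Q_h$ vanishes when two of $z_1,\dots,z_d$ coincide. By symmetry,
\[
T(h_t)=C\,t^{2d+2}\sum_{j=1}^da_j^2\,B_{h_t}(\lambda_{n_j},\lambda_{n_1},\dots,\lambda_{n_d}),
\]
where $C>0$ does not depend on $t$. The sum is continuous in $t$. At $t=0$ the values of $B$ do not depend on $a_1$. The value for $j=1$ is $10/\pi^2-\frac12>0$, because $U_{h_0}(x)=0$. So the sum is positive at $t=0$ when $a_1$ is large enough.
\end{proof}

\section{Results}

\subsection{A Stopping Rule for Selection Mechanisms}

\begin{theorem}\label{thm:stop}
There is an absolute constant $C$ such that, for every selection mechanism $M$ of order $k$ and every $N\ge2$,
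\[
0\le\frac1{\rho_N(M)}-\frac1{\rho(M)}\le C(k^2+1)\Big(\frac{\log N}N\Big)^{1/3}.
\]
There is an algorithm that, given $M$ and a rational $\eps>0$, computes $1/\rho(M)$ to within $\eps$. In particular, $\rho_{\RO}$ is computable, and $\rho_{\RO}-\rho_N(\RO)=O((\log N/N)^{1/3})$.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Take any instance, with curve $h$. Apply Lemma~\ref{lem:shrink} with weights $P_S(h),P_B(h)$ and with $\eps=O((\log N/N)^{1/3})$ chosen so that $I'$ has size at most $N$. By Lemma~\ref{lem:rank}(b), each of $P_S,P_B$ changes by at most $4k^2\eps$. So the worst-equilibrium value of $\GFT/\FB$ rises by at most $(12+8k^2)\eps$. This proves the inequality. The algorithm chooses $N$ accordingly and approximates $1/\rho_N(M)$ by bisection, using \eqref{eq:tarski}. The statements about RO follow because $\rho_{\RO}\le e$.
\end{proof}

The theorem bounds the number of support points and not their magnitude. It applies to a search that chooses the points freely, rather than from the grid $\{0,\dots,N\}$.

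\subsection{Exact Guarantees Are Undecidable}

\begin{theorem}\label{thm:exact}
For every rational $\tau>\rho_{\RO}$, for example $\tau=3$, there is a $k$ such that no algorithm decides whether a given selection mechanism of order $k$ has $\rho(M)\le\tau$. This holds even for mechanisms that always select an offerer.
\end{theorem}

\begin{proof}
Let $u=1/\tau$. By \eqref{eq:known}, $u<0.484$. Fix a rational $\gamma>0$ with $\gamma\le\min(0.001,u/2)$ and $(1-2\gamma)/\rho_{\RO}\ge u$. Let $D(h)=\|h-\eta\iota\|_2^2\in[0,1]$. It is positive on every instance, since the curve of an instance is a step function. Fix $D_0\in(0,1)$ so that, for $0<D<D_0$, Lemma~\ref{lem:profit} applies with $\Delta=\sqrt D$ and $\sigma(\sqrt D)\le0.01D^{d+2}$. Fix an integer $J\ge1$ with $(1-D_0^{d+2})^J\le\gamma$. The rank statistic
\[
\varphi=1-(1-D^{d+2})^J
\]
satisfies $D^{d+2}\le\varphi\le\min(1,JD^{d+2})$.

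Given a Turing machine, let $E=\{(1,10^4)\}$ if it halts and $E=\emptyset$ otherwise. Take $T$ from Lemma~\ref{lem:encode}, scaled by a positive rational so that its entries lie in $[-\gamma,\gamma]$. Set
\[
P_B=u+(\tfrac12-u)\varphi-T,\qquad P_S=1-P_B .
\]
On every curve, $P_B\in[u/2,\frac12+\gamma]$. The order and entries of its table are bounded independently of the machine. By Lemma~\ref{lem:rank}(c), $P_B$ has a table with entries in $[0,1]$ whose order $k$ depends only on $\tau$. This defines a selection mechanism $M$.

Suppose that the machine halts. Along the curves $h_t$ of Lemma~\ref{lem:encode}(ii), $\varphi=O(t^{2d+4})$, while $T$ is positive and of exact order $t^{2d+2}$. So $P_B(h_t)<u$ for small $t$, and Lemma~\ref{lem:tail} gives $\rho(M)>\tau$.

Suppose that it does not halt. Then $T\le0$ everywhere. On an instance with $D\ge D_0$, both $P_S$ and $P_B$ are at least $\frac12-\gamma$. Hence $\GFT\ge(1-2\gamma)\FB/\rho_{\RO}\ge u\FB$. On an instance with $D<D_0$, put $P=u+0.01D^{d+2}<0.494$. Then $P_B\ge P$ and $P_S\ge0.499\ge1.01P$. By Lemma~\ref{lem:profit},
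\[
\GFT\ge P(\Pi_B+1.01\Pi_S)\ge P(1-0.01D^{d+2})\FB\ge u\FB .
\]
So $\rho(M)\le\tau$ exactly when the machine does not halt.
\end{proof}

\subsection{Uncomputable Ratios}

\begin{theorem}\label{thm:main}
The following hold for opt-out mechanisms of the fixed order $k_0$.
\begin{enumerate}
\item[(a)] From a Turing machine one can compute a mechanism $M$ with the following property. If the machine does not halt, the seller keeps the coin on every instance, so $\rho(M)=\rho_{\RO}\le e$. If it halts, then $\rho(M)=\infty$.
\item[(b)] A real number $\alpha\ge\rho_{\RO}$ equals $\rho(M)$ for some $M$ if and only if it is left-c.e.
\item[(c)] Deciding whether $\rho(M)<\infty$ is $\Sigma^0_2$-complete, and hence strictly harder than the halting problem.
\end{enumerate}
\end{theorem}

\begin{proof}
All three parts come from one construction. Its input is a rational $p_0\in[0,0.485]$ and a program that enumerates a set $K\subseteq\mathbb Q\cap(0,\eta)$. Put
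\[
\omega(\kappa)=p_0+\frac\kappa{200},\qquad\alpha_K=\sup_{\kappa\in K}\frac1{\omega(\kappa)},
\]
with $\alpha_\emptyset=0$. We compute a mechanism $M$ with
\begin{equation}\label{eq:sandwich}
\alpha_K\le\rho(M)\le\max(\alpha_K,\rho_{\RO}).
\end{equation}

Fix $m_0$ so that, for all $m\ge m_0$, Lemma~\ref{lem:profit} applies with $\Delta=1/m$ and $\sigma(1/m)\le1/m$. Let $E$ be the c.e.\ set of pairs $(a,m)$ with $m\ge m_0$, $1\le a\le\eta m$, and
\begin{equation}\label{eq:E}
\big(\omega(a/m)-1/m\big)(1-1/m)>\omega(\kappa)\quad\text{for some }\kappa\in K .
\end{equation}
Take $T$ from Lemma~\ref{lem:encode}, scaled so that its entries lie in $[-0.005,0.005]$. Let $M$ be the opt-out mechanism with
\[
P_S=\frac12+T,\qquad P_B=p_0+\frac1{100}\int_0^1h .
\]
The statistic $\int h=\Pr[s>b]$ has entries in $[0,1]$. So the entries for $P_B$ are at most $0.495$, and the table is valid. Note that $P_B(\kappa\iota)=\omega(\kappa)$.

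\medskip\noindent\emph{Upper bound.}
On an instance with $T(h)\le0$ the seller keeps the coin, so the ratio is at most $\rho_{\RO}$. Suppose that $T(h)>0$. Then $\|h-\frac am\iota\|_2<1/m$ for some $(a,m)\in E$, and so $P_B(h)\ge\omega(a/m)-1/m$.

In any equilibrium, the seller can secure $\Pi_S/2$ by keeping the coin and making her usual offer. Whatever she chooses, the buyer is selected with probability at least $P_B$, so he can secure $P_B\Pi_B$. GFT is the sum of the two utilities, and $1.01P_B\le\frac12$. By Lemma~\ref{lem:profit} and \eqref{eq:E},
\[
\GFT\ge P_B(\Pi_B+1.01\Pi_S)\ge P_B(1-1/m)\FB\ge\FB/\alpha_K .
\]

\medskip\noindent\emph{Lower bound.}
Let $\kappa\in K$, and let $\kappa'\in(\kappa,\eta)$ be rational. Then $(\kappa'm,m)\in E$ for every large $m$ for which $\kappa'm$ is an integer. Lemma~\ref{lem:encode}(ii) gives curves $h_t\to\kappa'\iota$ with $P_S(h_t)>\frac12$. By Lemma~\ref{lem:tail}, $\rho(M)\ge1/P_B(h_t)$. Letting $t\to0$ and then $\kappa'\to\kappa$ gives $\rho(M)\ge1/\omega(\kappa)$. This proves \eqref{eq:sandwich}.

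\medskip\noindent\emph{Part (a).}
Take $p_0=0$. Let $K=\mathbb Q\cap(0,\eta)$ if the machine halts and $K=\emptyset$ otherwise. In the first case $\alpha_K=\infty$. In the second, $E=\emptyset$, so $T\le0$ on every curve.

\medskip\noindent\emph{Part (b).}
Every finite ratio is left-c.e.\ by \eqref{eq:tarski}. Conversely, let $\alpha\ge\rho_{\RO}$ be left-c.e. Then $1/\alpha<0.485$ by \eqref{eq:known}. Choose a rational $p_0\ge0$ with $p_0<1/\alpha<p_0+\eta/200$. The set
\[
K=\{\kappa\in\mathbb Q\cap(0,\eta):1/\omega(\kappa)<\alpha\}
\]
is c.e.\ and has $\alpha_K=\alpha$. By \eqref{eq:sandwich}, $\rho(M)=\alpha$.

\medskip\noindent\emph{Part (c).}
The ratio is finite exactly when some integer bounds every $\rho_N(M)$. By \eqref{eq:tarski}, this is a $\Sigma^0_2$ condition. Given a c.e.\ set $X\subseteq\mathbb N$, take $p_0=0$ and $K=\{\eta/(j+2):j\in X\}$. By \eqref{eq:sandwich}, $\rho(M)<\infty$ if and only if $X$ is finite. Finiteness of a c.e.\ set is $\Sigma^0_2$-complete~\cite{Soare}.
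\end{proof}

Two consequences concern search directly. First, no computable function of an opt-out mechanism $M$ bounds the size of its smallest instance with ratio above $3$, even among mechanisms with $\rho(M)=\infty$. Otherwise, part (a) and \eqref{eq:tarski} would decide the halting problem.

Second, by part (b) a single mechanism has ratio $3+\sum_j4^{-j}$, where the sum runs over the indices of halting machines. This number is not computable. Exhaustive search gives lower bounds that converge to it, but no algorithm produces upper bounds that do.

\section{Conclusion}

We asked when a search for bad distributions can determine an approximation ratio in bilateral trade. For RO and all other selection mechanisms, instances of size polynomial in $k$ and $1/\eps$ determine $1/\rho$ to within $\eps$, although exact guarantees are undecidable. Once the seller has one additional binary choice, every left-c.e.\ number from $\rho_{\RO}$ upward occurs as a ratio, and search has no computable stopping rule.

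Several questions remain. We do not know the best exponent in Theorem~\ref{thm:stop}, or the least number of samples for which Theorem~\ref{thm:main} holds. We also do not know whether uncomputable ratios occur for bargaining protocols that use only offers, counteroffers and coin flips.

\begin{thebibliography}{99}
\bibitem{BDK} M. Babaioff, S. Dobzinski, R. Kupfer. A note on the gains from trade of the random-offerer mechanism. arXiv:2111.07790, 2021.
\bibitem{BWZ} X. Bei, W. Wu, S. Zhou. The power of simple mechanisms: a tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997, 2026.
\bibitem{BRW} G. Blekherman, A. Raymond, F. Wei. Undecidability of polynomial inequalities in weighted graph homomorphism densities. \emph{Forum of Mathematics, Sigma}, 2024.
\bibitem{BCWZ} J. Brustle, Y. Cai, F. Wu, M. Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. EC 2017.
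\bibitem{CGMZ} Y. Cai, K. Goldner, S. Ma, M. Zhao. On multi-dimensional gains from trade maximization. SODA 2021.
\bibitem{CGLM} Y. Cai, V. Gupta, Z. Li, A. Mehta. A new lower bound for the random offerer mechanism in bilateral trade using AI-guided evolutionary search. arXiv:2603.08679, 2026.
\bibitem{CW} Y. Cai, J. Wu. On the optimal fixed-price mechanism in bilateral trade. STOC 2023.
\bibitem{CLMW} H. Chen, Y. Lin, J. Ma, F. Wei. Undecidability of polynomial inequalities in tournaments. arXiv:2412.04972, 2024.
\bibitem{DMSW} Y. Deng, J. Mao, B. Sivan, K. Wang. Approximately efficient bilateral trade. STOC 2022.
\bibitem{DMSWW} Y. Deng, J. Mao, B. Sivan, K. Wang, J. Wu. Approximately efficient bilateral trade with samples. EC 2025.
\bibitem{DK} J. Durbin, M. Knott. Components of Cram\'er--von Mises statistics I. \emph{J. Royal Statistical Society B}, 1972.
\bibitem{DFLLR} P. D\"utting, F. Fusco, P. Lazos, S. Leonardi, R. Reiffenh\"auser. Efficient two-sided markets with limited information. STOC 2021.
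\bibitem{Fei} Y. Fei. Improved approximation to first-best gains-from-trade. WINE 2022.
\bibitem{HN} H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{J. American Mathematical Society}, 2011.
\bibitem{HM} D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 1985.
\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 1948.
\bibitem{Jo} S. Jo. Tighter bounds for the random-offerer mechanism in bilateral trade. arXiv:2607.13959, 2026.
\bibitem{LQRW} Z. Liu, Y. Qin, Z. Ren, Z. Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.
\bibitem{Mat} Y. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{MS} R. Myerson, M. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{J. Economic Theory}, 1983.
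\bibitem{Seki} S. Seki. Absoluteness of subword inequality is undecidable. arXiv:1108.2758, 2011.
\bibitem{SC} H. Shang, J. Chen. An improved upper bound for the random-offerer mechanism in bilateral trade via recursive hard instances. arXiv:2610.06547, 2026.
\bibitem{Soare} R. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{Tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\end{thebibliography}

\end{document}
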